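\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\spec}{\boldsymbol{\lambda}}
\allowdisplaybreaks

\title{How Many Fourier Features Does Differential Clustering Need?\\
Optimal Guarantees for the Novel Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential clustering looks for the sample types that one generative model produces at least $\rho$ times as often as another. The FINC method of Zhang, Jalali, Li and Farnia finds these novel modes in the positive eigenspace of a kernel covariance difference, approximated with $r$ random Fourier features. For $n+m$ samples, eigenvalue error $\epsilon$ and failure probability $\delta$, their guarantee requires $r=\mathcal O(\rho^6\epsilon^{-4}\log\frac{n+m}{\delta})$. The best later bound we know of is $\mathcal O(\rho^2\epsilon^{-2}\log\frac1\delta)$. We show that the feature size needed for the novel modes is $\Theta(\rho\,\epsilon^{-2}\log\frac1\delta)$. The upper bound holds for unmodified FINC, with no assumption on the data. The lower bound holds for every estimator that sees the kernel only through the sampled frequencies. We also prove that the same feature size approximates the mode scores of unseen samples, in a form that needs no eigengap. Finally, $\mathcal O(\epsilon^{-2}\log\frac1\delta)$ test samples and $\mathcal O(\rho\,\epsilon^{-2}\log\frac1\delta)$ reference samples suffice to transfer these guarantees to the underlying distributions.
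\end{abstract}

\section{Introduction}

Two generative models with similar evaluation scores can still favor very different types of samples. Differential clustering makes such differences explicit. Given $n$ samples of a test model and $m$ samples of a reference model, the spectral approach of \cite{ken} forms the kernel covariance difference $\Lambda=\wh C_X-\rho\,\wh C_Y$, where $\rho\ge1$ is a novelty threshold. For well-separated mixtures, the eigenvectors with positive eigenvalues describe the modes that are more than $\rho$ times as frequent under the test model. We call these eigenvectors the \emph{novel modes}.

To scale this approach, Zhang, Jalali, Li and Farnia \cite{finc} introduced \emph{Fourier-based Identification of Novel Clusters (FINC)}. It replaces $\Lambda$ by a $2r\times2r$ matrix built from $r$ random frequencies. It returns the positive eigenvalues of that matrix and, for each of them, a score function that ranks samples by their affinity to the mode. The main theorem of \cite{finc} bounds the $\ell_2$ error of the eigenvalues by
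\[
\bigl(2(1+\rho)\bigr)^{3/2}\sqrt[4]{\log((n+m)/\delta)/r}.
\]
Lotfian, Jalali and Farnia \cite{promptsplit} later stated a bound of order $\rho\sqrt{\log(1/\delta)/r}$ in a prompt-conditioned setting that includes this one.

These results leave two questions open. The first is the price of the novelty threshold. Isolating modes that are nearly absent from the reference model calls for a large $\rho$. The negative eigenvalues can then be of order $\rho$, while the positive ones sum to at most one, and the existing bounds say nothing about the novel modes until $r\gg\rho^2$. The second is the accuracy of the score functions, which perform the actual clustering and are covered by neither theorem.

In this work we answer both questions. We prove that the eigenvalues of the novel modes have $\ell_2$ error at most
\[
12\sqrt{(1+\rho)\log(8/\delta)/r},
\]
that the scores obey a bound of the same order, and that the eigenvalue bound is optimal jointly in $r$, $\rho$ and $\delta$. Table~\ref{tab} compares the resulting feature sizes.

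\begin{table}[ht]
\centering
\caption{Feature size $r$, up to constants, for error $\epsilon$ on the novel modes with probability $1-\delta$.}
\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
 & Eigenvalues & Scores of unseen samples\\
\midrule
Zhang et al.\ \cite{finc} & $\rho^6\epsilon^{-4}\log((n+m)/\delta)$ & --\\
Lotfian et al.\ \cite{promptsplit} & $\rho^2\epsilon^{-2}\log(1/\delta)$ & --\\
Theorem~\ref{thm:main} (sufficient) & $\rho\,\epsilon^{-2}\log(1/\delta)$ & $\rho\,\epsilon^{-2}\log(1/\delta)$\\
Theorem~\ref{thm:lower} (necessary) & $\rho\,\epsilon^{-2}\log(1/\delta)$ & --\\
\bottomrule
\end{tabular}
\end{table}

The improvement cannot come from a bound on the whole spectrum, for which we show that $\rho^2$ is unavoidable. We instead rewrite $\Lambda$ as a difference of two nearly orthogonal positive semidefinite (PSD) matrices. The large fluctuations within the second matrix then do not affect the novel modes. The main difficulty is to do this while keeping the contribution of each random frequency bounded. Our contributions are:
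\begin{itemize}
\item Proving an eigenvalue guarantee for FINC with a feature size linear in the novelty threshold,
\item Bounding the error of the FINC mode scores on unseen samples,
\item Extending both guarantees to the underlying distributions, with a reference sample size linear in the threshold,
\item Establishing matching lower bounds on the feature size.
\end{itemize}

\section{Related Work}

\textbf{Spectral comparison of generative models.}
The operator $\Lambda$ is due to \cite{ken}, and its random feature approximation to \cite{finc}. The closest later result is \cite[Theorem 1]{promptsplit}, which states the bound $\sqrt{(8+8\rho^2)/r}\,\bigl(1+\sqrt{2\log(1/\delta)}\bigr)$ on the $\ell_2$ error of the whole spectrum. We obtain a bound of that order as a by-product and do not claim it as new. In particular, for constant $\rho$ our worst-case eigenvalue rate agrees with theirs. To our knowledge, the score guarantee and the lower bounds are new even for $\rho=1$.

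\textbf{Random Fourier features and kernel spectra.}
Random Fourier features were introduced in \cite{rr}. For a single PSD kernel, dimension-free eigenvalue bounds follow from Hilbert-space concentration and the Hoffman--Wielandt inequality \cite{rbd}. This argument has been applied to diversity scores \cite{fkea} and to symmetric differences of kernel matrices on a common dataset \cite{specpaper}, and it is one step of our proof. It does not apply directly to $\Lambda$, whose kernel form is not symmetric. For a related non-symmetric problem, \cite{koda} obtains a fourth-root rate in the sample size.

\textbf{Sampling indefinite matrices.}
The FINC matrix can be viewed as a random principal submatrix of an indefinite kernel on the frequency domain. Eigenvalues of such submatrices are studied in \cite{kg,bddmr,sw,mww}, and eigenvectors from sampled columns in \cite{bmr}. The worst-case guarantees in this literature scale with the largest entry or the Frobenius norm, both of which can be of order $\rho$ here. A known obstacle is that the absolute value of a bounded indefinite kernel need not be bounded; see \cite{tc}. We get around it with hyperbolic rotations, a tool we take from Veseli\'c's Jacobi method for indefinite matrices \cite{veselic}.

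\section{Preliminaries}

\subsection{Kernel Covariance Differences and Fourier Features}

Let $k(x,x')=\kappa(x-x')$ be a continuous real PSD kernel on $\R^d$ with $\kappa(0)=1$, and let $\phi$ be its feature map into a separable Hilbert space. By Bochner's theorem there is a probability distribution $\wh\kappa$ such that
\[
k(x,x')=\E_{\omega\sim\wh\kappa}\bigl[\psi_\omega(x)^\top\psi_\omega(x')\bigr],
\qquad
\psi_\omega(x)=\bigl(\cos\omega^\top x,\ \sin\omega^\top x\bigr)^\top .
\]
For i.i.d.\ $\omega_1,\dots,\omega_r\sim\wh\kappa$, let $\wt\phi_r(x)\in\R^{2r}$ stack the vectors $\psi_{\omega_j}(x)/\sqrt r$. Both $\phi(x)$ and $\wt\phi_r(x)$ have unit norm. Given test points $x_1,\dots,x_n$, reference points $y_1,\dots,y_m$ and $\rho\ge1$, set
\[
\wh C_X=\frac1n\sum_{j=1}^n\phi(x_j)\phi(x_j)^\top,\qquad
\wh C_Y=\frac1m\sum_{j=1}^m\phi(y_j)\phi(y_j)^\top,\qquad
\Lambda=\wh C_X-\rho\,\wh C_Y .
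\]
Replacing $\phi$ by $\wt\phi_r$ defines $\wt C_X$, $\wt C_Y$ and the FINC matrix $\wt\Lambda$.

We write $M=M_+-M_-$ for the decomposition of a symmetric operator into its positive and negative parts. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|$ is the Hilbert-space or operator norm. For PSD $M$, $\spec(M)$ is the decreasing sequence of its positive eigenvalues, continued by zeros.

Both $\Lambda$ and $\wt\Lambda$ have at most $n$ positive and at most $m$ negative eigenvalues. We pad their nonzero eigenvalues with zeros to obtain lists $\lambda_1\ge\dots\ge\lambda_{n+m}$ and $\wt\lambda_1\ge\dots\ge\wt\lambda_{n+m}$. These are the spectra of the $(n+m)\times(n+m)$ matrices compared in the proof in \cite{finc}. The first $n$ entries are the eigenvalues of the novel modes, followed by zeros.

\subsection{Mode Scores and Proxy Eigenvectors}

For the nonzero eigenvalues, let $e_i$ and $\wt e_i$ be orthonormal eigenvectors of $\Lambda$ and $\wt\Lambda$. The exact and approximate \emph{mode scores} are
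\[
s_i(z)=e_i^\top\phi(z),\qquad \wt s_i(z)=\wt e_i^{\,\top}\wt\phi_r(z).
\]
Up to the factor $\sqrt r$, $\wt s_i$ is the score returned by FINC. Individual scores are defined only up to signs and rotations within eigenspaces, so we compare them through spectral filters. Let $\mathcal F$ be the set of $1$-Lipschitz functions $f:\R\to\R$ that vanish on $(-\infty,0]$, and define
\[
k_f(z,z')=\phi(z)^\top f(\Lambda)\phi(z')=\sum_{i:\,\lambda_i>0}f(\lambda_i)\,s_i(z)s_i(z').
\]
We define $\wt k_f$ in the same way from $\wt\Lambda$ and $\wt\phi_r$. It depends only on the output of FINC.

For $\wt\lambda_i\ne0$, the \emph{proxy eigenvector} of \cite{finc}, with the signs and normalization used in the proof there, is
\[
v_i=\frac{\frac1n\sum_j\wt s_i(x_j)\phi(x_j)-\frac\rho m\sum_j\wt s_i(y_j)\phi(y_j)}
{\sqrt{\frac1n\sum_j\wt s_i(x_j)^2+\frac\rho m\sum_j\wt s_i(y_j)^2}} .
\]

\section{Optimal Guarantees for the Identification of Novel Clusters}

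Our main theorem holds for arbitrary data points. It involves a query distribution $\mathcal D$ on pairs of points, such as a point mass or the law of two fresh samples from the test model. All theorems are proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
Fix the data, $\rho\ge1$, $\delta\in(0,1)$ and a distribution $\mathcal D$ on $\R^d\times\R^d$. Let
\[
\epsilon=12\sqrt{\frac{(1+\rho)\log(8/\delta)}{r}} .
\]
With probability at least $1-\delta$ over the frequencies, the novel modes satisfy
\begin{align}
\sum_{i=1}^{n}\bigl(\wt\lambda_i-\lambda_i\bigr)^2&\le\epsilon^2,\label{eq:novel}\\
\E_{(z,z')\sim\mathcal D}\ \sup_{f\in\mathcal F}\bigl|\wt k_f(z,z')-k_f(z,z')\bigr|^2&\le4\epsilon^2,\label{eq:score}
\end{align}
and the whole spectrum satisfies
\begin{equation}\label{eq:whole}
\sum_{i=1}^{n+m}\bigl(\wt\lambda_i-\lambda_i\bigr)^2\le(1+\rho)\epsilon^2,
\qquad
\max_{i:\,\wt\lambda_i\neq0}\|\Lambda v_i-\lambda_iv_i\|\le2(1+\rho)\epsilon .
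\end{equation}
Moreover, let $\nu=\sum_{i:\lambda_i>0}e_i^\top\wh C_Xe_i\le1$ be the test mass in the novel eigenspace. Then
\begin{equation}\label{eq:mean}
\E\sum_{i=1}^{n}\bigl(\wt\lambda_i-\lambda_i\bigr)^2\le\frac{10(1+\rho)\,\nu}{r}.
\end{equation}
\end{theorem}

The main claims are \eqref{eq:novel} and \eqref{eq:score}. Inequality \eqref{eq:mean} gives a further gain when the novel modes hold little of the test mass. The residual bound in \eqref{eq:whole} has the same form as in \cite{finc}, with our $\epsilon$ in place of theirs, and follows from the whole-spectrum bound by their argument. When there is an eigengap, \eqref{eq:score} controls individual modes.

\begin{corollary}
Let $I$ be a nonempty index set with $\lambda_i\ge\gamma>0$ and $|\lambda_i-\lambda_j|\ge\gamma$ for all $i\in I$ and $j\notin I$. If $\epsilon\le\gamma/4$, then on the event of Theorem~\ref{thm:main},
\[
\E_{(z,z')\sim\mathcal D}\Bigl|\sum_{i\in I}\wt s_i(z)\wt s_i(z')-\sum_{i\in I}s_i(z)s_i(z')\Bigr|^2\le\Bigl(\frac{4\epsilon}{\gamma}\Bigr)^2 .
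\]
\end{corollary}
\begin{proof}
Let $f(a)=\min\{1,(\frac32-\frac2\gamma\min_{i\in I}|a-\lambda_i|)_+\}$, so that $\frac\gamma2f\in\mathcal F$. By \eqref{eq:novel}, both $f(\lambda_j)$ and $f(\wt\lambda_j)$ equal $1$ for $j\in I$ and $0$ otherwise. Apply \eqref{eq:score}.
\end{proof}

The proof of Theorem~\ref{thm:main} uses the freedom to write $\Lambda=P-N$ with different PSD pairs, each of which induces a decomposition $\wt\Lambda=\wt P-\wt N$. If $\Tr(PN)$ is small, the error of the novel modes is controlled by the fluctuations of $\wt P$ and of its overlap with $\wt N$. Their variance is $\mathcal O(\rho/r)$ for the pair we construct. Neither obvious choice of pair suffices. For $(\wh C_X,\rho\wh C_Y)$ each frequency has a bounded contribution, but the overlap can be large. For $(\Lambda_+,\Lambda_-)$ the overlap is zero, but a single frequency can contribute arbitrarily much, and we obtain only \eqref{eq:mean}. Lemma~\ref{lem:balance} interpolates between them: it reduces $\sqrt{\Tr(PN)}$ to at most $1/(\mu-1)$ while inflating each contribution by at most a factor $\mu$.

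Next, suppose the data are independent draws from a test model $P_G$ and a reference model $P_{\rm ref}$. Let $C_X=\E\wh C_X$, $C_Y=\E\wh C_Y$ and $\Lambda^\star=C_X-\rho C_Y$. Concentration of $\wh C_Y$ alone would require $m$ of order $\rho^2$. For the novel modes, linear dependence again suffices.

\begin{theorem}\label{thm:pop}
Let $\delta\in(0,1)$. With probability at least $1-\delta$ over the data,
\[
\|\Lambda_+-\Lambda^\star_+\|_F\le\epsilon':=5\sqrt{\Bigl(\frac1n+\frac\rho m\Bigr)\log\frac4\delta}\,.
\]
Consequently, with probability at least $1-2\delta$ over the data and independent frequencies, we have $\|\spec(\wt\Lambda_+)-\spec(\Lambda^\star_+)\|\le\epsilon+\epsilon'$, and \eqref{eq:score} holds with $k_f$ defined from $\Lambda^\star$ and with $(2\epsilon+\epsilon')^2$ on the right.
\end{theorem}

\section{Lower Bounds on the Fourier Feature Size}

We call an estimator \emph{frequency-based} if it is a measurable function of the data, $\rho$ and $\omega_1,\dots,\omega_r$, with no other access to the kernel. FINC is frequency-based, as is any kernel-independent post-processing of $\wt C_X$ and $\wt C_Y$.

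\begin{theorem}\label{thm:lower}
Let $\rho\ge1$ and $r\ge1$.
\begin{enumerate}
\item[(a)] Let $\delta\in(0,\frac14)$ and $t=\log\frac1{4\delta}$. There is a dataset in $\R^2$ with $n=1$ and $m=2$ such that, for every frequency-based estimator $\wh\lambda$, some normalized shift-invariant kernel with a spectral density gives
\[
\mathbb P\Bigl(|\wh\lambda-\lambda_1|\ge\tfrac1{100}\min\bigl\{1,\sqrt{\rho t/r}\bigr\}\Bigr)\ge\delta .
\]
\item[(b)] The same holds for the smallest eigenvalue $\lambda_3$, on another such dataset, with the threshold $\frac\rho5\min\{1,\sqrt{t/r}\}$.
\item[(c)] For the Gaussian kernel of any bandwidth in any dimension, there is a dataset on which FINC satisfies $\sum_{i\le n}(\wt\lambda_i-\lambda_i)^2\ge\frac1{72}\min\{1,\rho/r\}$ with probability at least $0.99$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main} and part (a), for $\epsilon<1/100$ and $\delta\le1/16$ the optimal feature size for the eigenvalues of the novel modes is $\Theta(\rho\,\epsilon^{-2}\log\frac1\delta)$. This is so even if only the top eigenvalue is wanted. By part (b), the whole spectrum requires $\Theta(\rho^2\epsilon^{-2}\log\frac1\delta)$ features. Part (c) shows that FINC needs $\Omega(\rho/\epsilon^2)$ features even for the Gaussian kernel used in practice.

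\section{Conclusion}

We determined, up to a constant, how many random Fourier features are needed to approximate the eigenvalues of the novel modes. FINC attains this number, and the same number suffices for its scores on unseen samples. Our results are theoretical and we have not optimized the constants. For the Gaussian kernel we proved that the dependence on $\rho$ and $\epsilon$ is tight, but not that the product $\rho\log\frac1\delta$ is necessary. Our lower bounds also do not cover methods that evaluate the kernel directly or choose frequencies from the data.

\appendix
\section{Proofs}\label{app}

\subsection{Known Results}

We use the following facts.
\begin{enumerate}
\item[(F1)] \emph{Hoffman--Wielandt} \cite{be}. For PSD trace-class $M,M'$, we have $\|\spec(M)-\spec(M')\|\le\|M-M'\|_F$.
\item[(F2)] If $f$ is $1$-Lipschitz and $M,M'$ are symmetric and trace-class, then $\|f(M)-f(M')\|_F\le\|M-M'\|_F$. Indeed, take orthonormal eigenbases $(w_i)$, $(w'_j)$ with eigenvalues $a_i$, $a_j'$. Then $w_i^\top(f(M)-f(M'))w_j'=(f(a_i)-f(a_j'))\,w_i^\top w_j'$, and we sum the squares.
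\item[(F3)] \emph{Powers--St{\o}rmer} \cite{ps}. For PSD matrices, $\|P^{1/2}-N^{1/2}\|_F^2\le\Tr|P-N|$.
\item[(F4)] \emph{Bernstein's inequality} (\cite{pinelis}; \cite[Lemma 2]{sz}). Let $\xi_1,\dots,\xi_r$ be i.i.d.\ in a separable Hilbert space, with $\|\xi_1\|\le M$ almost surely and $\E\|\xi_1\|^2\le V$. With probability at least $1-2e^{-t}$,
\[
\Bigl\|\frac1r\sum_j\xi_j-\E\xi_1\Bigr\|\le\frac{2Mt}{r}+\sqrt{\frac{2Vt}{r}} .
\]
\item[(F5)] \emph{Pedersen--Takesaki} \cite{pt}. If $0\preceq K\preceq H$ are bounded operators and $H$ is injective, then $THT=K$ for some $0\preceq T\preceq I$. (Their criterion $(H^{1/2}KH^{1/2})^{1/2}\preceq H$ holds because the square root is operator monotone.)
\item[(F6)] \emph{Bretagnolle--Huber} \cite[Chapter 2]{tsybakov}. For every event $E$, $\mathbb P_0(E^c)+\mathbb P_1(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$.
\end{enumerate}

\subsection{Deterministic Lemmas}

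For PSD matrices $P,N$, define the overlap $b(P,N)=\sqrt{\Tr(PN)}$. If $P=FF^\top$ and $N=HH^\top$, then $b(P,N)=\|F^\top H\|_F$. We begin with an elementary observation.

\begin{lemma}\label{lem:overlap}
If $P,N$ are PSD and $M=P-N$, then $\|P-M_+\|_F=\|N-M_-\|_F\le b(P,N)$.
\end{lemma}
\begin{proof}
The matrices $P-M_+$ and $N-M_-$ are equal. Since $M_+M_-=0$, their squared norm is
\[
\Tr\bigl[(P-M_+)(N-M_-)\bigr]=\Tr(PN)-\Tr(PM_-)-\Tr(M_+N)\le\Tr(PN).\qedhere
\]
\end{proof}

\begin{lemma}[Rebalancing]\label{lem:balance}
Let $A,B$ be PSD matrices with $\Tr A=1$, and let $\Lambda=A-B$. For every $\mu\ge1$ there are PSD matrices $P,N$ with $P-N=\Lambda$ and
\[
P+N\preceq\mu(A+B),\qquad
\mu\,(\Tr P-\Tr\Lambda_+)\le1,\qquad
\Tr P+(\mu-1)\,b(P,N)\le1 .
\]
\end{lemma}
\begin{proof}
Fix $\eta>0$. Let $\mathcal S$ be the set of triples $(P,N,a)$ with $P,N$ PSD, $P-N=\Lambda$, $0\le a\le\log\mu$, $P+N\preceq e^a(A+B)$, and
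\begin{equation}\label{eq:inv}
e^a(\Tr P-\Tr\Lambda_+)\le1+\eta a,\qquad
\Tr P+(e^a-1)\,b(P,N)\le1+\eta a .
\end{equation}
This set is compact and contains $(A,B,0)$. Take an element with the largest $a$, and suppose that $a<\log\mu$. Write $b=b(P,N)$. If $b=0$, then $P=\Lambda_+$ by Lemma~\ref{lem:overlap}, so $(P,N,\log\mu)\in\mathcal S$, a contradiction. Hence $b>0$.

Take a singular value decomposition $P^{1/2}N^{1/2}=U\Sigma V^\top$ and put $F=P^{1/2}U$, $H=N^{1/2}V$. Then $P=FF^\top$, $N=HH^\top$ and $F^\top H=\Sigma$. We have
\begin{equation}\label{eq:sigma}
\Tr\Sigma\ge\|\Sigma\|_F=b,\qquad
\Tr\Sigma\ge\Tr(P^{1/2}N^{1/2})\ge\Tr P-\Tr\Lambda_+ .
\end{equation}
The last step is (F3), because $\Tr P+\Tr N-\Tr|\Lambda|=2(\Tr P-\Tr\Lambda_+)$.

For $h\ge0$, apply the hyperbolic rotation
\[
F_h=\cosh(h/2)F-\sinh(h/2)H,\qquad H_h=\cosh(h/2)H-\sinh(h/2)F,
\]
and set $P_h=F_hF_h^\top$, $N_h=H_hH_h^\top$. Expanding gives $P_h-N_h=\Lambda$ and
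\begin{align*}
P_h+N_h&=\cosh(h)(P+N)-\sinh(h)(FH^\top+HF^\top)\preceq e^h(P+N),\\
F_h^\top H_h&=\cosh(h)\,\Sigma-\tfrac12\sinh(h)(F^\top F+H^\top H),
\end{align*}
where the inequality uses $(F+H)(F+H)^\top\succeq0$. Similarly, $(F-H)^\top(F-H)\succeq0$ gives $F^\top F+H^\top H\succeq2\Sigma$. Therefore, at $h=0$,
\[
\frac{d}{dh}\Tr P_h=-\Tr\Sigma,\qquad
\frac{d}{dh}b(P_h,N_h)=-\frac{\Tr[\Sigma(F^\top F+H^\top H)]}{2b}\le-b .
\]
Now evaluate \eqref{eq:inv} at $(P_h,N_h,a+h)$. By \eqref{eq:sigma}, the derivatives of the two left sides at $h=0$ are at most
\[
e^a(\Tr P-\Tr\Lambda_+-\Tr\Sigma)\le0
\qquad\text{and}\qquad
-\Tr\Sigma+e^ab-(e^a-1)b\le0 .
\]
Both right sides have derivative $\eta>0$. So $(P_h,N_h,a+h)\in\mathcal S$ for small $h>0$, contradicting maximality.

Thus $a=\log\mu$ for every $\eta>0$. The resulting pairs are bounded, and any limit point as $\eta\to0$ has the required properties.
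\end{proof}

The last lemma compares filtered operators that act on different spaces.

\begin{lemma}\label{lem:filter}
Let $F,\wt F$ be linear maps from one Euclidean space into two Hilbert spaces. Let $w,w'$ be unit vectors in the first Hilbert space and $\wt w,\wt w'$ unit vectors in the second. For every $f\in\mathcal F$,
\begin{align*}
\bigl|\wt w^\top f(\wt F\wt F^\top)\wt w'-w^\top f(FF^\top)w'\bigr|
\le{}&2\|\wt F^\top\wt F-F^\top F\|_F\\
&+\|\wt F\|\,\|\wt F^\top\wt w'-F^\top w'\|+\|F\|\,\|\wt F^\top\wt w-F^\top w\| .
\end{align*}
\end{lemma}
\begin{proof}
Put $Q=F^\top F$ and $\wt Q=\wt F^\top\wt F$. Let $g(a)=f(a)/a$ for $a>0$ and $g(0)=0$. Then $|g|\le1$ and $f(FF^\top)=Fg(Q)F^\top$, and likewise for $\wt F$. The difference on the left equals
\[
\wt w^\top\wt F\bigl(g(\wt Q)-g(Q)\bigr)F^\top w'
+\wt w^\top\wt Fg(\wt Q)\bigl(\wt F^\top\wt w'-F^\top w'\bigr)
+\bigl(\wt F^\top\wt w-F^\top w\bigr)^\top g(Q)F^\top w' .
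\]
The last two terms are bounded as claimed. The first is at most $\|\wt Q^{1/2}(g(\wt Q)-g(Q))Q^{1/2}\|_F$ in absolute value. For $a\ge a'>0$,
\[
|g(a)-g(a')|\le\frac{|f(a)-f(a')|}{a}+|f(a')|\,\frac{a-a'}{aa'}\le\frac{2(a-a')}{a}.
\]
Hence $\sqrt{aa'}\,|g(a)-g(a')|\le2|a-a'|$ for all $a,a'\ge0$. Comparing entries in the eigenbases of $\wt Q$ and $Q$, as in (F2), bounds the first term by $2\|\wt Q-Q\|_F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $L=1+\rho\ge2$, $t=\log(8/\delta)$ and $\theta=\sqrt{Lt/r}$, so that $\epsilon=12\theta$.

\paragraph{Step 1: Fourier features as a linear map.}
Let $\mathcal H_0$ be the span of the vectors $\phi(z)$ over the $n+m$ data points $z$. We regard $A=\wh C_X$, $B=\rho\wh C_Y$ and $\Lambda$ as matrices on $\mathcal H_0$. If $\sum_zc_z\phi(z)=0$, then $\E\|\sum_zc_z\psi_\omega(z)\|^2=0$. Applying this to a basis of such relations shows that, for almost every $\omega$, there is a linear map $S_\omega:\mathcal H_0\to\R^2$ with $S_\omega\phi(z)=\psi_\omega(z)$ at all data points. By linearity,
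\begin{equation}\label{eq:iso}
\E\,S_\omega^\top S_\omega=I,\qquad
\E\,(S_\omega w)^\top\psi_\omega(z)=w^\top\phi(z)\quad\text{for all }w\in\mathcal H_0,\ z\in\R^d .
\end{equation}
Let $S$ stack the maps $S_{\omega_j}/\sqrt r$. Then $\wt\Lambda=S\Lambda S^\top$.

Define $q_\omega(M)=\Tr(S_\omega MS_\omega^\top)$. Then $\E q_\omega(M)=\Tr M$. Since $\|\psi_\omega(z)\|=1$, we also have $q_\omega(A)=1$ and $q_\omega(B)=\rho$. For PSD $M_1,M_2$ and orthogonal projections $R_1,R_2$, we have
\begin{equation}\label{eq:cs}
|q_\omega(R_1M_1)|+|q_\omega(R_2M_2)|\le\sqrt{q_\omega(R_1M_1R_1+R_2M_2R_2)\;q_\omega(M_1+M_2)} .
\end{equation}
This is the Cauchy--Schwarz inequality, since $q_\omega(RM)$ is the Frobenius inner product of $S_\omega RM^{1/2}$ and $S_\omega M^{1/2}$.

\paragraph{Step 2: Reduction to Gram matrices.}
Let $\Lambda=P-N$ with $P,N$ PSD on $\mathcal H_0$. Put
\[
F=P^{1/2},\quad H=N^{1/2},\quad \wt F=SF,\quad \wt H=SH,\quad \wt P=\wt F\wt F^\top,\quad \wt N=\wt H\wt H^\top,
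\]
so that $\wt\Lambda=\wt P-\wt N$. Write $b=b(P,N)$ and
\[
\Delta=\begin{bmatrix}\Delta_{11}&\Delta_{12}\\ \Delta_{12}^\top&\Delta_{22}\end{bmatrix}
=[F\ H]^\top(S^\top S-I)[F\ H].
\]
Let $\Delta_1$ and $\Delta_2$ be the two block rows of $\Delta$. Lemma~\ref{lem:overlap} gives
\begin{equation}\label{eq:parts}
\|\Lambda_+-P\|_F\le b,\qquad
\|\wt\Lambda_+-\wt P\|_F\le\|\wt F^\top\wt H\|_F\le b+\|\Delta_{12}\|_F .
\end{equation}
Also $\spec(P)=\spec(F^\top F)$ and $\spec(\wt P)=\spec(F^\top F+\Delta_{11})$. Three applications of (F1) yield
\begin{equation}\label{eq:detplus}
\|\spec(\wt\Lambda_+)-\spec(\Lambda_+)\|\le2b+\|\Delta_{11}\|_F+\|\Delta_{12}\|_F\le2b+\sqrt2\,\|\Delta_1\|_F .
\end{equation}
The block $\Delta_{22}$ does not appear in this bound. The same argument applies to the negative parts, with $\Delta_2$ in place of $\Delta_1$. Combining the two bounds,
\begin{equation}\label{eq:detall}
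\Bigl(\sum_{i=1}^{n+m}(\wt\lambda_i-\lambda_i)^2\Bigr)^{1/2}\le2\sqrt2\,b+\sqrt2\,\|\Delta\|_F .
\end{equation}

Let $p=q_\omega(P)$ and $u=q_\omega(P+N)$. Since $q_\omega(\Lambda)=1-\rho$,
\begin{equation}\label{eq:u}
u=2p+\rho-1\ge2p .
\end{equation}
The matrix $\Delta_1$ is a centered average of $r$ independent copies of $(S_\omega F)^\top S_\omega[F\ H]$, whose Frobenius norm is at most $\sqrt{pu}$. Likewise, $\Delta$ is a centered average of matrices of norm at most $u$.

\paragraph{Step 3: Proof of \eqref{eq:mean}.}
Let $\Pi$ project onto the positive eigenspace of $\Lambda$. Then $\Lambda_+=\Pi A-\Pi B$ and $\Tr(\Pi A)=\nu$. It follows that $\Tr(\Pi B)\le\nu$ and $\Tr\Lambda_+\le\nu$. By \eqref{eq:cs},
\begin{equation}\label{eq:p0}
\E\,q_\omega(\Lambda_+)^2\le L\,\E\,q_\omega\bigl(\Pi(A+B)\Pi\bigr)\le2L\nu .
\end{equation}
Take $(P,N)=(\Lambda_+,\Lambda_-)$ in Step 2. Then $b=0$, and $\E[pu]\le4L\nu+(\rho-1)\nu\le5L\nu$ by \eqref{eq:u}. So $\E\|\Delta_1\|_F^2\le5L\nu/r$, and \eqref{eq:detplus} gives \eqref{eq:mean}.

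\paragraph{Step 4: Moments of the rebalanced pair.}
From now on, let $(P,N)$ be the pair of Lemma~\ref{lem:balance} with $\mu=1+1/\theta$. Then
\[
b\le\theta,\qquad u\le\mu L,\qquad \E p=\Tr P\le1,\qquad \Tr P-\Tr\Lambda_+\le1/\mu .
\]
With $\Pi'=I-\Pi$, we have $P=\Lambda_++\Pi N+\Pi'P$. The PSD matrix $D=\Pi N\Pi+\Pi'P\Pi'$ therefore has trace $\Tr P-\Tr\Lambda_+\le1/\mu$. By \eqref{eq:cs},
\[
0\le p\le q_\omega(\Lambda_+)+\sqrt{\mu L\,q_\omega(D)} .
\]
The last term has second moment at most $L$. With \eqref{eq:p0} and Minkowski's inequality, $\E p^2\le(\sqrt2+1)^2L\le6L$. Using \eqref{eq:u} and $L\ge2$, we obtain
\[
\E[pu]\le13L,\qquad
\E u^2\le24L+4(L-2)+(L-2)^2\le12L^2 .
\]

\paragraph{Step 5: Concentration.}
We need two more averages. First, let
\[
\zeta(z)=\wt F^\top\wt\phi_r(z)-F^\top\phi(z),
\]
where $F$ is viewed as a map from $\mathcal H_0$ into the full feature space. Let $\bar{\mathcal D}$ be the mean of the two marginals of $\mathcal D$. By \eqref{eq:iso}, $\zeta$ is a centered average of independent copies of the function $z\mapsto(S_\omega F)^\top\psi_\omega(z)$. The squared norm of this function in $L^2(\bar{\mathcal D};\mathcal H_0)$ is at most $p\le\mu L/2$.

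Second, let $\Phi$ have columns $\phi(x_j)/\sqrt n$ and $\sqrt{\rho/m}\,\phi(y_j)$, and let $\wt\Phi=S\Phi$. Then $\wt\Phi^\top\wt\Phi$ is an average of i.i.d.\ PSD matrices with trace $L$ and mean $\Phi^\top\Phi$.

Apply (F4) four times, with $(M,V)$ equal to $(\mu L/\sqrt2,\,13L)$, $(\sqrt{\mu L/2},\,1)$, $(\mu L,\,12L^2)$ and $(L,\,L^2)$. Note that $\mu Lt/r=\theta+\theta^2$ and $2t/r\le\theta^2$. With probability at least $1-8e^{-t}=1-\delta$, all of the following hold:
\begin{align}
\|\Delta_1\|_F&\le\sqrt2\,(\theta+\theta^2)+\sqrt{26}\,\theta,\label{eq:c1}\\
\|\zeta\|_{L^2(\bar{\mathcal D})}&\le\bigl(1+\sqrt{\theta+\theta^2}\bigr)\theta,\label{eq:c2}\\
\|\Delta\|_F&\le2(\theta+\theta^2)+\sqrt{24L}\,\theta,\label{eq:c3}\\
\|\wt\Phi^\top\wt\Phi-\Phi^\top\Phi\|_F&\le2\theta^2+\sqrt{2L}\,\theta.\label{eq:c4}
\end{align}
We work on this event.

\paragraph{Step 6: Proof of \eqref{eq:novel} and \eqref{eq:score}.}
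Both $\Lambda_+$ and $\wt\Lambda_+$ have trace at most $1$. So the left sides of \eqref{eq:novel} and \eqref{eq:score} never exceed $2$ and $4$, and both claims are trivial if $\theta>1/8$.

Assume $\theta\le1/8$. Then \eqref{eq:c1} and \eqref{eq:c2} give $\|\Delta_1\|_F\le7\theta$ and $\|\zeta\|_{L^2(\bar{\mathcal D})}\le\frac{11}8\theta$. The right side of \eqref{eq:detplus} is at most $(2+7\sqrt2)\theta\le12\theta$, which proves \eqref{eq:novel}.

For $f\in\mathcal F$ we have $f(\Lambda)=f(\Lambda_+)$ and $f(\wt\Lambda)=f(\wt\Lambda_+)$. By (F2) and \eqref{eq:parts}, replacing these operators by $f(P)$ and $f(\wt P)$ changes $\wt k_f-k_f$ by at most $2b+\|\Delta_{12}\|_F$ at every pair of points. Moreover, $\|F\|^2\le1$ and $\|\wt F\|^2\le1+\|\Delta_{11}\|_F\le2$. Lemma~\ref{lem:filter} now gives, for all $f,z,z'$,
\begin{align*}
|\wt k_f(z,z')-k_f(z,z')|
&\le2b+\|\Delta_{12}\|_F+2\|\Delta_{11}\|_F+\sqrt2\,\|\zeta(z')\|+\|\zeta(z)\|\\
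&\le2\theta+\sqrt5\,\|\Delta_1\|_F+\sqrt{3\bigl(\|\zeta(z)\|^2+\|\zeta(z')\|^2\bigr)} .
\end{align*}
The last expression does not depend on $f$. Its $L^2(\mathcal D)$ norm is at most $(2+7\sqrt5+\frac{11}8\sqrt6)\theta\le24\theta=2\epsilon$, which proves \eqref{eq:score}.

\paragraph{Step 7: Proof of \eqref{eq:whole}.}
Let $J=\mathrm{diag}(I_n,-I_m)$, so that $\Lambda=\Phi J\Phi^\top$ and $\wt\Lambda=\wt\Phi J\wt\Phi^\top$. For $\wt\lambda_i\ne0$, let $c_i$ be the unit vector in the direction of $J\wt\Phi^\top\wt e_i$. Then $v_i=\Phi c_i$ and $J\wt\Phi^\top\wt\Phi c_i=\wt\lambda_ic_i$.

We have $\|\Phi\|\le\sqrt L$, the spectrum of $\Lambda$ lies in $[-\rho,1]$, and both negative parts have trace at most $\rho$. So the two left sides in \eqref{eq:whole} never exceed $2+2\rho^2$ and $L^{3/2}$, and both claims are trivial if $\theta>\sqrt L/8$.

Assume $\theta\le\sqrt L/8$. By \eqref{eq:c3} and $L\ge2$, the right side of \eqref{eq:detall} is at most
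\[
4\sqrt2\,\theta+\sqrt2\bigl(\tfrac14+\sqrt{24}\bigr)\sqrt L\,\theta\le12\sqrt L\,\theta=\sqrt L\,\epsilon .
\]
This is the first claim. For the second, we write, as in \cite{finc},
\[
\Lambda v_i-\lambda_iv_i=\Phi J(\Phi^\top\Phi-\wt\Phi^\top\wt\Phi)c_i+(\wt\lambda_i-\lambda_i)\Phi c_i .
\]
By \eqref{eq:c4} and the first claim, the norm of this vector is at most $\sqrt L\,(2\sqrt L\,\theta+\sqrt L\,\epsilon)\le2L\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:pop}}

Let $R$ project onto the closed span of the eigenvectors of $\Lambda^\star$ with negative eigenvalues. On its range, $\Lambda^\star_-$ is injective and $\Lambda^\star_-=-R\Lambda^\star R\preceq\rho RC_YR$. Apply (F5) on this range and extend by zero. We obtain $0\preceq T\preceq I$ with
\[
\rho\,TC_YT=\Lambda^\star_-,\qquad T\Lambda^\star_+=0 .
\]
Define $W(y)=\phi(y)\phi(y)^\top-T\phi(y)\phi(y)^\top T$. For $y\sim P_{\rm ref}$ we have $\rho\,\E W=\rho C_Y-\Lambda^\star_-$. Therefore
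\[
\Lambda=\bigl(\Lambda^\star_+-\rho\,T\wh C_YT\bigr)+Z,\qquad
Z=(\wh C_X-C_X)-\rho\Bigl(\frac1m\sum_jW(y_j)-\E W\Bigr).
\]
The PSD operators $\Lambda^\star_+$ and $\rho T\wh C_YT$ have orthogonal ranges, so the positive part of their difference is $\Lambda^\star_+$. By (F2) with $f(a)=\max\{a,0\}$, we get $\|\Lambda_+-\Lambda^\star_+\|_F\le\|Z\|_F$.

Next, $\|W(y)\|_F\le\sqrt2$ and $\|W(y)\|_F\le2\|(I-T)\phi(y)\|$. Since $(I-T)^2\preceq I-T^2$ and $\Tr\Lambda^\star_-\ge-\Tr\Lambda^\star=\rho-1$,
\[
\E\|W\|_F^2\le4\Tr\bigl[(I-T^2)C_Y\bigr]=4\Bigl(1-\frac{\Tr\Lambda^\star_-}{\rho}\Bigr)\le\frac4\rho .
\]
Put $t=\log(4/\delta)$ and $\tau^2=t(1/n+\rho/m)$. Two applications of (F4) give, with probability at least $1-\delta$,
\[
\|Z\|_F\le\frac{2t}n+\sqrt{\frac{2t}n}+\frac{2\sqrt2\,\rho t}{m}+\sqrt{\frac{8\rho t}m}\le2\sqrt2\,\tau^2+\sqrt{10}\,\tau .
\]
If $\tau\le0.3$, this is at most $5\tau$. Otherwise $\|\Lambda_+-\Lambda_+^\star\|_F\le\sqrt2<5\tau$ holds trivially. This proves the first claim.

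By (F1) and (F2), passing from $\Lambda$ to $\Lambda^\star$ then changes $\spec(\Lambda_+)$ by at most $\epsilon'$ in $\ell_2$, and changes each $k_f(z,z')$ by at most $\epsilon'$. The remaining claims follow from Theorem~\ref{thm:main}, applied conditionally on the data. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{A two-point argument.}
For $\alpha\in[0,\frac12]$, let $\kappa_\alpha(z)=(1-\alpha)\cos z_1+\alpha\cos z_2$ on $\R^2$. Its spectral measure puts mass $(1-\alpha)/2$ on each of $\pm(1,0)$ and mass $\alpha/2$ on each of $\pm(0,1)$. Bounding the KL divergence by the $\chi^2$ divergence gives, for $\alpha_1>0$,
\[
\mathrm{KL}\bigl(\wh\kappa_{\alpha_0}^{\otimes r}\,\big\|\,\wh\kappa_{\alpha_1}^{\otimes r}\bigr)\le\frac{r(\alpha_0-\alpha_1)^2}{\alpha_1(1-\alpha_1)} .
\]
Suppose that this is at most $t$ and that the target eigenvalue differs by more than $2\varepsilon$ between the two kernels. Apply (F6) to the event that $\wh\lambda$ is at distance less than $\varepsilon$ from the value under $\kappa_{\alpha_0}$. Under one of the two kernels, the error is then at least $\varepsilon$ with probability at least $\frac14e^{-t}=\delta$.

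To obtain spectral densities, multiply both kernels by $e^{-h\|z\|^2}$ with $h>0$. This adds independent Gaussian noise to the frequencies, so the divergence does not increase. The $\lambda_i$ are the eigenvalues of $(\Phi^\top\Phi)^{1/2}J(\Phi^\top\Phi)^{1/2}$ and hence are continuous in the kernel values. The strict separation therefore persists for small $h$.

A feature map of $\kappa_\alpha$ is
\[
\phi(z)=\bigl(\sqrt{1-\alpha}\cos z_1,\ \sqrt{1-\alpha}\sin z_1,\ \sqrt\alpha\cos z_2,\ \sqrt\alpha\sin z_2\bigr).
\]
Take the test point $x=(0,0)$ and the reference points $y_\pm=(\frac\pi2\mp\beta,\pm\frac\pi2)$. Then $\phi(x)=w_0$ and $\phi(y_\pm)=w_2\pm w_1$, where
\[
w_0=(\sqrt{1-\alpha},0,\sqrt\alpha,0),\quad
w_1=(\sqrt{1-\alpha}\sin\beta,0,0,\sqrt\alpha),\quad
w_2=(0,\sqrt{1-\alpha}\cos\beta,0,0).
\]
Thus $\Lambda=w_0w_0^\top-\rho w_1w_1^\top-\rho w_2w_2^\top$, and $w_2$ is orthogonal to $w_0$ and $w_1$.

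\paragraph{Part (a).}
Choose $\sin^2\beta=1/(2\rho)$ and let $0\le\alpha\le1/(4\rho)$. Computing the trace and determinant of $w_0w_0^\top-\rho w_1w_1^\top$ on a plane containing $w_0$ and $w_1$ shows that $\lambda_1$ is the larger root in $\ell$ of
\[
G(\ell,\alpha)=\ell^2-\Bigl(\frac12-\alpha\bigl(\rho-\tfrac12\bigr)\Bigr)\ell-\alpha\Bigl(\rho+\frac{1-\alpha}2\Bigr).
\]
We have $G(\frac12,\alpha)\le0$ and $G(\frac78,\alpha)\ge\frac{21}{64}-\alpha(\frac\rho8+\frac{15}{16})>0$. So $\lambda_1\in[\frac12,\frac78]$. For $\ell$ in this interval,
\[
\partial_\ell G=2\ell-\tfrac12+\alpha(\rho-\tfrac12)\in\bigl[\tfrac12,\tfrac32\bigr],\qquad
-\partial_\alpha G=\rho(1-\ell)+\tfrac{1+\ell}2-\alpha\ge\tfrac\rho8 .
\]
Implicit differentiation gives $d\lambda_1/d\alpha\ge\rho/12$.

Let $\eta=\min\{1,\sqrt{\rho t/r}\}$, $\alpha_1=1/(4\rho)$ and $\alpha_0=(1-\eta)\alpha_1$. The two values of $\lambda_1$ differ by at least $\eta/48>2\eta/100$. The divergence is at most $r\eta^2/(3\rho)\le t$. The two-point argument proves (a).

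\paragraph{Part (b).}
Choose $\beta=0$. Then $w_0,w_1,w_2$ are mutually orthogonal and $\lambda_3=-\rho(1-\alpha)$. Let $\eta=\min\{1,\sqrt{t/r}\}$, $\alpha_1=\frac12$ and $\alpha_0=(1-\eta)/2$. The two values of $\lambda_3$ differ by $\rho\eta/2>2\rho\eta/5$, and the divergence is at most $r\eta^2\le t$. This proves (b).

\paragraph{Part (c).}
Let $k(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$ and fix a unit vector $w\in\R^d$. Take $n=\lceil8r/\rho\rceil$, $x_j=-2\sigma jw$ for $1\le j\le n$, and $y_j=2\sigma jw$ for $1\le j\le m$, with $m$ chosen below.

The off-diagonal row sums of the kernel matrix of all $n+m$ points are at most $2\sum_{j\ge1}e^{-2j^2}<\frac12$, so its eigenvalues exceed $\frac12$. Hence $\dim\mathcal H_0=n+m$ and $\sum_z\phi(z)\phi(z)^\top\succeq\frac12I$ on $\mathcal H_0$, where the sum runs over all data points. The vectors $v\in\mathcal H_0$ orthogonal to every $\phi(y_j)$ form an $n$-dimensional subspace, on which
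\[
v^\top\Lambda v=\frac1n\sum_z\bigl(v^\top\phi(z)\bigr)^2\ge\frac{\|v\|^2}{2n}.
\]
So $\lambda_n\ge1/(2n)$ for every $m$.

Put $\vartheta_a=2\sigma\,\omega_a^\top w$. Almost surely, no sum $\vartheta_a+\vartheta_{a'}$, and no difference $\vartheta_a-\vartheta_{a'}$ with $a\ne a'$, is a multiple of $2\pi$. Summing geometric series then shows that $\wt C_Y\to I/(2r)$ almost surely as $m\to\infty$. Fix $m$ so that $\wt C_Y\succeq I/(4r)$ with probability at least $0.99$.

On this event, $\wt\Lambda\preceq\wt C_X-\frac{\rho}{4r}I$. Since $\Tr\wt C_X=1$, the matrix $\wt\Lambda$ has at most $4r/\rho\le n/2$ positive eigenvalues. At least $n/2$ indices $i\le n$ therefore have $\wt\lambda_i=0$. As $n\le9\max\{1,r/\rho\}$, we conclude that
\[
\sum_{i\le n}(\wt\lambda_i-\lambda_i)^2\ge\frac n2\cdot\frac1{4n^2}\ge\frac1{72}\min\Bigl\{1,\frac\rho r\Bigr\}.
\]
This proves (c). \qed

\end{document}
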